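\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\rA}{\mathcal{A}}
\newcommand{\rK}{\mathcal{K}}
\newcommand{\rL}{\mathcal{L}}
\newcommand{\T}{^{\intercal}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\interior}{int}

\begin{document}
\title{Split Covariance Intersection Beyond Two Estimators:\\ Optimality Under an Effective-Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extended Split Covariance Intersection (ESCI) fuses estimators whose errors have one component with unknown cross-covariances and one with known covariance. Cros \emph{et al.} proved that it is the best conservative linear fusion of two estimators. With three or more estimators, this fails for some data. This paper gives a condition under which ESCI is exactly optimal for any number $N$ of estimators, among all conservative rules, linear or not. The cost may be the trace, the log-determinant, or any differentiable, convex and non-increasing function of the precision matrix. The condition concerns the derivatives of the fused precision at the optimal weights, normalized by the cost. On some $(N-2)$-dimensional space of directions, their nuclear norm must be at least $4(N-2)$ times their spectral norm. This requires nothing for $N=2$, where the known theorem is recovered, and it involves a single matrix for $N=3$. The threshold $4(N-2)$ cannot be lowered for $N=3,4,6,10$, and any valid threshold must grow at least linearly with $N$. When the condition fails, the loss of ESCI is bounded explicitly.
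\end{abstract}

\section{Introduction}

A node of a sensor network usually knows the error covariances of the estimates it receives, but not their cross-covariances. It therefore cannot compute the covariance of a fused estimate. It reports instead a \emph{conservative} bound, valid for every joint covariance compatible with what it knows. The smaller this bound, the more useful the estimate.

Covariance Intersection (CI) \cite{ju97} provides such bounds when nothing is known about the cross-covariances. Split CI \cite{ju01} improves them when part of each error is uncorrelated with the others. Extended Split CI (ESCI), due to Cros, Amblard, Prieur and Da Rocha \cite{cros}, also exploits components with known correlations, such as a common process noise. Each of these rules has one scalar weight per estimator.

For two estimators, tuning the weights is enough. CI minimizes the trace of the bound \cite{chen02}, and indeed every increasing cost \cite{reinhardt}, among conservative linear fusions. The main theorem of \cite{cros} establishes the same property for ESCI, and Trumpf, Zamani and Manzie \cite{trumpf} have since proved it for CI with two partial state estimates. For three or more estimators, counterexamples are known \cite{reinhardt,ajgl}. They do not tell a node with several neighbors whether ESCI is optimal for its own data.

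This paper gives a test under which it is. The test bears on the \emph{effective rank} (nuclear norm over spectral norm) of the matrices that describe how the fused precision varies with the weights. If this rank is at least $4(N-2)$ along $N-2$ of the $N-1$ dimensions of the simplex of weights, then no conservative rule, even a nonlinear one, has a smaller cost than ESCI. This holds for differentiable costs that are convex and non-increasing in the precision, including the trace and the log-determinant. For $N=2$ the test always succeeds, and the theorem of \cite{cros} follows for all increasing costs. For $N=3$ it asks that one matrix have effective rank at least $4$. The threshold is shown to be best possible for $N=3,4,6,10$.

The proof belongs to the theory of systems of quadratic forms. Yuan \cite{yuan} showed that two forms with nonnegative maximum have a positive semi-definite convex combination. Chen and Yuan \cite{chenyuan} showed that three such forms have a convex combination with at most one negative eigenvalue. Agrachev and Lerario \cite{al} treat any number of forms by topological methods, see also \cite{bd}. We borrow from them the idea of choosing the weights continuously over projective space. Barvinok and Rudelson \cite{br} use a different high-rank hypothesis to show that a system of quadratic equations has a solution. The new ingredient here is a coincidence theorem, which yields \emph{two} convex combinations with few negative eigenvalues and a large difference.

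Section~\ref{sec:back} recalls the fusion problem, and Section~\ref{sec:sens} defines the rank condition. Section~\ref{sec:opt} states and proves the main result. Section~\ref{sec:sharp} studies its sharpness. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss its scope and conclude. All lemmas are proved in the appendices.

\medskip
\textbf{Notation.} The state has dimension $d$ and there are $N\ge2$ estimators. The unit simplex of $\R^N$ is $\rK^N$, and $\interior\rK^N$ is its relative interior. The symbol $\preceq$ is the Loewner order. The Euclidean norm of a vector and the spectral norm of a matrix are written $\norm{\cdot}$. The Frobenius norm is $\norm{\cdot}_F$, and the nuclear norm (the sum of the singular values) is $\norm{\cdot}_1$. A symmetric matrix is split into its positive and negative parts as $G=G_+-G_-$. The line spanned by $x\ne0$ is $[x]\in\RP^{n-1}$.

\section{Background}\label{sec:back}

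\subsection{Conservative fusion}

The $N$ estimates of a state $x\in\R^d$ are stacked as $\hat x_c=Hx+\tilde x_c$, where $H=\mathbf 1_N\otimes I_d$ and the error $\tilde x_c$ has zero mean. As in \cite{cros}, the covariance of $\tilde x_c$ is only known to lie in
\[
\rA=\bigl\{P^{(1)}+P^{(2)}_c \;\big|\; P^{(1)}\succeq0,\ P^{(1)}_{i,i}=P_i^{(1)}\text{ for all }i\bigr\}.
\]
The $d\times d$ matrices $P_i^{(1)}\succeq0$ and the $Nd\times Nd$ matrix $P_c^{(2)}\succeq0$ are given. The following assumption is made throughout. It says exactly that the matrix inverted by ESCI is invertible.

\begin{assumption}\label{as:pos}
The matrix $\bar P=\diag(P_1^{(1)},\dots,P_N^{(1)})+P_c^{(2)}$ is positive definite.
\end{assumption}

\begin{definition}[Conservative fusion]\label{def:cons}
A \emph{conservative fusion} is a measurable map $f:\R^{Nd}\to\R^d$ together with a matrix $B$ such that
\[
\mathrm E\bigl[(f(Hx+\tilde x_c)-x)(f(Hx+\tilde x_c)-x)\T\bigr]\preceq B
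\]
for every $x\in\R^d$ and every centered Gaussian error $\tilde x_c$ with covariance in $\rA$. The matrix $B$ is then called a \emph{conservative bound}.
\end{definition}

For $f(\hat x_c)=K\hat x_c$ with $KH=I$, this reads $KPK\T\preceq B$ for all $P\in\rA$, which is the definition used in \cite{cros}. Such a linear fusion is conservative whatever the law of the error. Testing only Gaussian errors enlarges the class of competitors, and so strengthens the optimality results below.

\begin{prob}[Optimal conservative fusion]\label{pro:main}
Given a cost function $J$, minimize $J(B)$ over all conservative fusions $(f,B)$.
\end{prob}

\subsection{Extended Split Covariance Intersection}

For $\omega\in\interior\rK^N$, let
\begin{align*}
B_c(\omega)&=\diag\bigl(\omega_1^{-1}P_1^{(1)},\dots,\omega_N^{-1}P_N^{(1)}\bigr)+P_c^{(2)},\\
A_F(\omega)&=H\T B_c(\omega)^{-1}H,\qquad B_F(\omega)=A_F(\omega)^{-1}.
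\end{align*}
ESCI is the linear fusion with gain $B_F(\omega)H\T B_c(\omega)^{-1}$ and bound $B_F(\omega)$. It is conservative because $P\preceq B_c(\omega)$ for all $P\in\rA$ \cite{cros}. CI is the case $P_c^{(2)}=0$.

Let $L_0=(P_c^{(2)})^{1/2}$. For $i\ge1$, let $L_i\in\R^{Nd\times d}$ have $(P_i^{(1)})^{1/2}$ as its $i$th block and zeros elsewhere.

\begin{lem}\label{lem:var}
The function $A_F$ extends continuously to $\rK^N$, and
\begin{equation}\label{eq:var}
x\T A_F(\omega)x=\min\Bigl\{\norm{u_0}^2+\sum_{i=1}^N\omega_i\norm{u_i}^2\;\Big|\;\sum_{i=0}^NL_iu_i=Hx\Bigr\}.
\end{equation}
On $\rK^N$, $A_F$ is positive definite and concave for the Loewner order, and $B_F(\omega)=A_F(\omega)^{-1}$ is the bound of a conservative linear fusion.
\end{lem}
\begin{proof} See Appendix~\ref{app:var}. \end{proof}

\section{Sensitivity of ESCI to its weights}\label{sec:sens}

\subsection{Motivating example}\label{ssec:ex}

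Take $N=3$, $d=4$ and $P_c^{(2)}=0$. Let $D=\diag(1,-1,\sigma,-\sigma)$ with $0\le\sigma\le1$, and let $M$ be a traceless symmetric matrix. For small $\varepsilon>0$, give the three estimators the precision matrices
\[
I+\varepsilon(M+D),\qquad I+\varepsilon(M-D),\qquad I-2\varepsilon M.
\]
Every $A_F(\omega)$ has trace $4$. Hence the uniform weights minimize both the trace and the determinant of the CI bound, and they give the bound $I$.

Whether this bound can be improved depends on the spectrum of $D$. For every $\sigma<1$, there is a matrix $M$ for which a linear fusion does better (Section~\ref{sec:sharp}). For $\sigma=1$, the main result shows that no rule does better, whatever $M$ is. The change occurs when $\norm D_1/\norm D=2+2\sigma$ reaches $4$.

\subsection{The rank condition}

\begin{definition}[Regular cost]
A cost is \emph{regular} if $J(B)=j(B^{-1})$, where $j$ is differentiable, convex and non-increasing on the positive definite matrices.
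\end{definition}

Fix a regular cost and the best ESCI weights for it:
\[
\omega^*\in\arg\min_{\omega\in\rK^N}J(B_F(\omega)),\qquad B^*=B_F(\omega^*),\qquad W=-\nabla j(A_F(\omega^*))\succeq0.
\]
The trace gives $W=(B^*)^2$ and the log-determinant gives $W=B^*$. In both cases $j$ is strictly convex.

\begin{definition}[Sensitivity matrices]
Let the matrices $U_0,\dots,U_N$, each with $d$ columns, solve
\begin{equation}\label{eq:U}
\min\Bigl\{\norm{U_0}_F^2+\max_{1\le i\le N}\norm{U_i}_F^2\;\Big|\;\sum_{i=0}^NL_iU_i=HW^{1/2}\Bigr\}.
\end{equation}
The \emph{sensitivity matrices} are $T_i=U_i\T U_i$. For $c\in\R^N$, set $S(c)=\sum_{i=1}^Nc_iT_i$.
\end{definition}

Problem \eqref{eq:U} is only needed for singular data, for which any solution may be used. In the usual cases there is a closed form.

\begin{lem}\label{lem:sens}
Problem \eqref{eq:U} has a solution, and
\begin{equation}\label{eq:dual}
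\tr T_0+\max_{1\le i\le N}\tr T_i=\tr(WA_F(\omega^*)).
\end{equation}
If $\omega^*\in\interior\rK^N$, or if all the $P_i^{(1)}$ are positive definite, then for $i\ge1$
\[
T_i=W^{1/2}\,Y_i\T P_i^{(1)}Y_i\,W^{1/2},
\]
where $Y_i$ is the $i$th block of
\[
Y=\bigl(\diag(P_1^{(1)},\dots,P_N^{(1)})+P_c^{(2)}\Lambda\bigr)^{-1}H,\qquad \Lambda=\diag(\omega^*)\otimes I_d .
\]
\end{lem}
\begin{proof} See Appendix~\ref{app:sens}. \end{proof}

In these cases $Y_i\T P_i^{(1)}Y_i$ is the partial derivative of $A_F$ with respect to $\omega_i$. Thus $S(c)$ is the derivative of $W^{1/2}A_FW^{1/2}$ at $\omega^*$ in the direction $c$. For CI, simply $T_i=W^{1/2}(P_i^{(1)})^{-1}W^{1/2}$.

From now on, $\rL$ denotes an $(N-2)$-dimensional subspace of $\{c\in\R^N\mid\sum_ic_i=0\}$. It can be chosen freely. For instance, imposing $c_N=0$ leaves the matrix $T_N$ out of the next definition.

\begin{definition}[Rank condition]
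The \emph{rank condition} holds on $\rL$ if
\begin{equation}\label{eq:rank}
\norm{S(c)}_1\ge4(N-2)\norm{S(c)}\qquad\text{for all }c\in\rL.
\end{equation}
The \emph{defect} of $\rL$ is
\[
\Delta(\rL)=\max\bigl\{2(N-2)\norm{S(c)}-\tfrac12\norm{S(c)}_1\;\big|\;c\in\rL\cap(\rK^N-\rK^N)\bigr\}.
\]
\end{definition}

The defect is nonnegative, and it vanishes exactly when \eqref{eq:rank} holds.

\section{Optimality of ESCI for the fusion of $N$ estimators}\label{sec:opt}

\subsection{Main result}

\begin{thm}\label{thm:main}
Let $N\ge2$ and let $J$ be a regular cost. Under Assumption~\ref{as:pos}, every conservative bound $B$ satisfies, for every $\rL$,
\[
J(B)\ge J(B^*)-\Delta(\rL).
\]
In particular, suppose that the rank condition holds on some $\rL$. Then ESCI with weights $\omega^*$ solves Problem~\ref{pro:main}. If moreover $j$ is strictly convex, a conservative fusion $(f,B)$ solves Problem~\ref{pro:main} if and only if $B=B^*$.
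\end{thm}

The first corollary contains \cite[Theorem~1]{cros}, for arbitrary increasing costs, and extends it to nonlinear rules.

\begin{cor}[Two estimators]
If $N=2$, every conservative bound $B$ satisfies $B\succeq B_F(\omega)$ for some $\omega\in\rK^2$.
\end{cor}
\begin{proof}
Here $\rL=\{0\}$ and $\Delta(\rL)=0$. Apply Theorem~\ref{thm:main} to the regular costs $B\mapsto-\tr(WB^{-1})$, with $W\succeq0$ and $\tr W=1$. This gives
\[
\min_W\max_\omega\tr\bigl(W(A_F(\omega)-B^{-1})\bigr)\ge0.
\]
The function is continuous, linear in $W$ and concave in $\omega$. By the minimax theorem, $A_F(\omega)\succeq B^{-1}$ for some $\omega$.
\end{proof}

For $N=3$ the subspace $\rL$ is a line, so the test is a single eigenvalue computation.

\begin{cor}[Three estimators]\label{cor:three}
Let $N=3$ and let $J$ be regular. ESCI solves Problem~\ref{pro:main} as soon as
\[
\norm{T_1-T_2}_1\ge4\norm{T_1-T_2}.
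\]
The matrix $T_1-T_2$ may be replaced by any $S(c)$ with $c\ne0$ and $c_1+c_2+c_3=0$.
\end{cor}

In Section~\ref{ssec:ex}, $T_1-T_2=2\varepsilon D$, which settles the case $\sigma=1$. For CI, the test can also be run on the data, before the weights are computed.

\begin{cor}[CI]
Let $P_c^{(2)}=0$, and suppose that $aI\preceq P_i^{(1)}\preceq\kappa aI$ for all $i$ and some $a>0$. Set $M(c)=\sum_ic_i(P_i^{(1)})^{-1}$. If $\norm{M(c)}_1\ge4(N-2)\kappa\norm{M(c)}$ on some $\rL$, then CI minimizes the determinant among all conservative fusions. With $\kappa^2$ in place of $\kappa$ in this inequality, the same holds for the trace.
\end{cor}
\begin{proof}
We have $aI\preceq B^*\preceq\kappa aI$, so $W$ has condition number at most $\kappa$, respectively $\kappa^2$. Each singular value of $S(c)=W^{1/2}M(c)W^{1/2}$ lies between $\lambda_{\min}(W)$ and $\lambda_{\max}(W)$ times the corresponding singular value of $M(c)$. Hence \eqref{eq:rank} holds.
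\end{proof}

\subsection{Sketch of the proof and preliminaries}

The proof has three steps. Section~\ref{ssec:vol} turns a conservative bound into $N$ quadratic forms with nonnegative maximum. If the bound beats ESCI, all these forms have negative trace. Section~\ref{ssec:top} finds two convex combinations of the forms that have at most $N-2$ negative eigenvalues, are far apart in spectral norm, and have weights differing by an element of $\rL$. A matrix with negative trace and few negative eigenvalues has a small nuclear norm. Section~\ref{ssec:proof} deduces that the difference of the two combinations violates \eqref{eq:rank}.

Besides Sard's theorem, two standard facts are used.
\begin{itemize}
\item[(F1)] A semi-algebraic set has finitely many connected components, and they are path-connected. If it has dimension $r$, it is a finite union of smooth manifolds of dimension at most $r$. Its dimension is at most that of its image under a projection plus the largest dimension of a fiber. See \cite{bcr}.
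\item[(F2)] A continuous proper map between connected manifolds of equal dimension, without boundary, has a degree modulo $2$ that is invariant under proper homotopy. If the map is a local homeomorphism at every preimage of a point, the degree is the parity of the number of these preimages. See \cite[Ch.~VIII]{dold}.
\end{itemize}
A smooth map $\RP^m\to\R^m$ with $m\ge1$ is not onto, so by (F2) each of its regular values has an even number of preimages.

\subsection{Minimal volume}\label{ssec:vol}

The proofs in \cite{reinhardt,cros} start from a volume that the ellipsoid of every conservative bound must contain. The next lemma gives this constraint for $N$ estimators and for nonlinear rules.

\begin{lem}\label{lem:vol}
Every conservative bound $B$ is positive definite. Whenever $\sum_{i=0}^NL_iu_i=Hx$, it satisfies
\[
x\T B^{-1}x\le\norm{u_0}^2+\max_{1\le i\le N}\norm{u_i}^2 .
\]
\end{lem}
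\begin{proof} See Appendix~\ref{app:vol}. \end{proof}

\subsection{Weights with few negative eigenvalues}\label{ssec:top}

In this section, $F_1,\dots,F_N$ are symmetric $d\times d$ matrices such that
\begin{equation}\label{eq:max}
\max_{1\le i\le N}x\T F_ix\ge0\qquad\text{for all }x\in\R^d.
\end{equation}
Write $F(\omega)=\sum_i\omega_iF_i$, and introduce the compact semi-algebraic set
\[
\Omega=\{\omega\in\rK^N\mid F(\omega)\text{ has at most }N-2\text{ negative eigenvalues}\}.
\]
The first result says that $\Omega$ is not empty and carries no continuous field of negative directions. The field may even depend on parameters that are tied to $\omega$ by a fixed-point equation.

\begin{thm}\label{thm:degree}
Assume \eqref{eq:max}. Let $v:\rK^N\times\R^q\to\R^d$ and $b:\rK^N\times\R^q\to\R^q$ be continuous, with $b$ bounded. Then there exist $\omega\in\Omega$ and $t\in\R^q$ such that
\[
t=b(\omega,t),\qquad v(\omega,t)\T F(\omega)\,v(\omega,t)\ge0.
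\]
\end{thm}
\begin{proof}
Set $m=N-1$ and $n=d+N$.

\emph{Step 1: reductions.} Pad the $F_i$ and $v$ with zeros so that they live in $\R^n$. This changes neither the hypothesis nor the conclusion. The conclusion passes to the limit when the $F_i$ converge, $v$ and $b$ converge locally uniformly, and $b$ stays uniformly bounded. Indeed, the pairs $(\omega,t)$ then stay in a compact set, and the number of negative eigenvalues cannot increase in the limit.

We may therefore add $\eta I$ to each $F_i$ for a suitable small $\eta>0$, smooth $v$ and $b$, and set the $(d+1)$th coordinate of $v$ to $\eta$. After normalizing $v$, we have:
\begin{itemize}
\item $\max_ix\T F_ix>0$ for $x\ne0$, and $\det F(\omega)$ is not identically zero on $\rK^N$;
\item $v$ and $b$ are smooth, and $v$ is a unit vector orthogonal to the last basis vector $e$ of $\R^n$.
\end{itemize}
Let $R(\omega,t)=I-(v-e)(v-e)\T$. It is the reflection that exchanges $v(\omega,t)$ and $e$.

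\emph{Step 2: a map of odd degree.} The open sets $\{[x]\mid x\T F(\omega)x>0\}$, for $\omega\in\interior\rK^N$, cover $\RP^{n-1}$. Since $F$ is linear, a partition of unity gives a smooth map $\alpha:\RP^{n-1}\to\interior\rK^N$ such that
\begin{equation}\label{eq:alpha}
x\T F(\alpha(x))\,x>0\qquad\text{for all }x\neq0.
\end{equation}
Define a map of $\RP^{n-1}\times\R^q$ into itself by
\[
\Phi([x],t)=\Psi(\alpha(x),[x],t),\qquad
\Psi(\omega,[x],t)=\bigl([R(\omega,t)F(\omega)_+x],\ t-b(\omega,t)\bigr).
\]
By \eqref{eq:alpha}, $x\T F(\alpha(x))_+x>0$. So $\Phi$ is well defined and continuous, and it is proper because $b$ is bounded. Deform $F(\alpha(x))_+x$ linearly to $x$, deform $b$ linearly to $0$, and contract the arguments of $R$ to a point. This is a proper homotopy from $\Phi$ to a diffeomorphism. Hence $\Phi$ has odd degree. Moreover, $\Phi$ is smooth on the open set $O$ where $\det F(\alpha(x))\ne0$.

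\emph{Step 3: a generic value.} Let $p(\omega)$ be the number of positive eigenvalues of $F(\omega)$. Call $\omega\in\interior\rK^N$ \emph{exceptional} if $p(\omega)<n-m$, or if $p(\omega)=n-m$ and $\det F(\omega)=0$. The set
\[
X=\{(\omega,[z])\mid\omega\text{ is exceptional and }z\text{ is in the range of }F(\omega)_+\}
\]
is semi-algebraic. The first kind of exceptional weights contributes a dimension of at most $m+(n-m-2)$, and the second at most $(m-1)+(n-m-1)$. So $\dim X\le n-2$. By (F1), the image of $X\times\R^q$ under the smooth map
\[
(\omega,[z],t)\mapsto([R(\omega,t)z],\ t-b(\omega,t))
\]
has measure zero. By Sard's theorem, there is a point $([y],s)$, as close as we wish to $([e],0)$, that lies outside this image and is a regular value of $\Phi$ on $O$.

\emph{Step 4: parity.} We claim that some preimage $([x],t)$ of $([y],s)$ has $p(\alpha(x))>n-m$. Suppose not. At each preimage, $\alpha(x)$ is not exceptional, so $F(\alpha(x))$ is invertible with exactly $m$ negative eigenvalues. All preimages then lie in $O$, and $\Phi$ is a local diffeomorphism at each of them. By (F2) their number is finite and odd.

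Group the preimages by the value $(\omega,t)$ of $(\alpha(x),t)$, and fix one group. Then $t-b(\omega,t)=s$, and $z=R(\omega,t)y$ is in the range of $F(\omega)_+$. The kernel of $F(\omega)_+$ has dimension $m$, so
\[
V=\{x\in\R^n\mid F(\omega)_+x\in\R z\}
\]
has dimension $m+1$. Let $\mathbb P(V)\simeq\RP^m$ be its projective space. The group consists exactly of the pairs $([x],t)$ with $[x]\in\mathbb P(V)$ and $\alpha(x)=\omega$. Indeed, such an $x$ has $F(\omega)_+x\ne0$ by \eqref{eq:alpha}, so $[F(\omega)_+x]=[z]$.

Near such a point, $\Psi(\omega,\cdot,t)$ is constant on $\mathbb P(V)$. If a vector $h$ tangent to $\mathbb P(V)$ satisfies $d\alpha(h)=0$, then $d\Phi(h,0)=0$, and so $h=0$ by regularity. Thus $\omega$ is a regular value of the restriction of $\alpha$ to $\mathbb P(V)$. This restriction maps $\RP^m$ into an $m$-dimensional affine space, so the group has an even number of elements. This holds for every group, which contradicts the odd total.

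\emph{Step 5: conclusion.} At the preimage given by the claim, the matrix $F(\omega)$ with $\omega=\alpha(x)$ has at most $m-1=N-2$ negative eigenvalues. Also $t-b(\omega,t)=s$, and $z=R(\omega,t)y$ is in the range of $F(\omega)_+$, so $z\T F(\omega)z>0$. Let $([y],s)$ tend to $([e],0)$ and extract a convergent subsequence of $(\omega,t)$. As $R(\omega,t)e=v(\omega,t)$, the limit has the required properties.
\end{proof}

The parameters $t$ now allow a second point of $\Omega$ to follow the first at the same level of a linear function.

\begin{thm}[Coincidence]\label{thm:coinc}
Assume \eqref{eq:max}, and let $\ell:\R^N\to\R$ be linear. There exist $\omega,\omega'\in\Omega$ and a unit vector $y$ such that
\[
\ell(\omega)=\ell(\omega'),\qquad y\T F(\omega')y=\lambda_{\min}(F(\omega')),\qquad y\T F(\omega)y\ge0.
\]
\end{thm}
\begin{proof}
By Theorem~\ref{thm:degree} with $v=0$ and $b=0$, the set $\Omega$ is not empty. By (F1), its components $\Omega_1,\dots,\Omega_q$ are compact and path-connected. Fix $\varepsilon>0$.

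For each $r\le q$, we construct continuous paths $\pi_r:[0,1]\to\Omega_r$ and $y_r:[0,1]\to\R^d$. The path $\pi_r$ goes from a minimizer of $\ell$ on $\Omega_r$ to a maximizer, $y_r$ has unit norm, and
\begin{equation}\label{eq:path}
y_r(t)\T F(\pi_r(t))\,y_r(t)\le\lambda_{\min}(F(\pi_r(t)))+\varepsilon\qquad\text{for all }t.
\end{equation}
Take any path in $\Omega_r$ with such endpoints. Cut it into finitely many pieces on which $F$ varies by at most $\varepsilon/2$ in spectral norm. On each piece, keep $y_r$ equal to an eigenvector for the smallest eigenvalue at the start of the piece. Then \eqref{eq:path} holds on the piece. Between two pieces, let $\pi_r$ pause. Choose a unit eigenvector $w$ for the current smallest eigenvalue with $w\T y_r\ge0$, and rotate $y_r$ to $w$ along the shortest arc. The left-hand side of \eqref{eq:path} does not increase during this rotation. Reparameterizing by $[0,1]$ completes the construction.

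Let $\chi_r:\rK^N\to\R$ be continuous, equal to $1$ on $\Omega_r$ and to $0$ on the other components. For $t\in\R^q$, let $\bar t_r$ be the point of $[0,1]$ nearest to $t_r$. Apply Theorem~\ref{thm:degree} with
\[
v(\omega,t)=\sum_{r=1}^q\chi_r(\omega)\,y_r(\bar t_r),\qquad
b_r(\omega,t)=\bar t_r+\ell(\omega)-\ell(\pi_r(\bar t_r)).
\]
It gives $t\in\R^q$ and a point $\omega$ in some component $\Omega_r$, with
\[
t_r-\bar t_r=\ell(\omega)-\ell(\pi_r(\bar t_r)),\qquad y_r(\bar t_r)\T F(\omega)\,y_r(\bar t_r)\ge0.
\]
If $t_r<0$, the left-hand side of the equality is negative, while the right-hand side is nonnegative because $\pi_r(0)$ minimizes $\ell$ on $\Omega_r$. The case $t_r>1$ is excluded in the same way. Hence $t_r=\bar t_r$, and $\omega'=\pi_r(t_r)$ satisfies $\ell(\omega')=\ell(\omega)$. With $y=y_r(t_r)$, the theorem holds up to the error $\varepsilon$ in \eqref{eq:path}. Let $\varepsilon\to0$ and use compactness.
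\end{proof}

\subsection{Proof of the main result}\label{ssec:proof}

One matrix inequality remains to be stated.

\begin{lem}\label{lem:trace}
Let the symmetric matrices $G$ and $G'$ each have at most $k$ negative eigenvalues, and let $S=G'-G$. If $\norm S\ge-\lambda_{\min}(G')$, then
\[
\norm S_1\le4k\norm S+\tr G+\tr G'.
\]
\end{lem}
\begin{proof} See Appendix~\ref{app:trace}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B$ be a conservative bound, and define
\[
F_i=T_0+T_i-W^{1/2}B^{-1}W^{1/2},\qquad i=1,\dots,N.
\]
For $\xi\in\R^d$, apply Lemma~\ref{lem:vol} with $x=W^{1/2}\xi$ and $u_i=U_i\xi$. It gives $\max_i\xi\T F_i\xi\ge0$, which is \eqref{eq:max}. By \eqref{eq:dual},
\[
\max_i\tr F_i=-\delta,\qquad\text{where }\delta=\tr\bigl(W(B^{-1}-A_F(\omega^*))\bigr).
\]
Thus $\tr F(\omega)\le-\delta$ on $\rK^N$.

Choose a linear function $\ell$ whose kernel in $\{c\mid\sum_ic_i=0\}$ is $\rL$. Let $\omega$, $\omega'$ and $y$ be given by Theorem~\ref{thm:coinc}. Then $c=\omega'-\omega$ belongs to $\rL$, and $F(\omega')-F(\omega)=S(c)$. Furthermore,
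\[
\norm{S(c)}\ge y\T F(\omega)y-y\T F(\omega')y\ge-\lambda_{\min}(F(\omega')).
\]
Lemma~\ref{lem:trace} with $k=N-2$ gives $\norm{S(c)}_1\le4(N-2)\norm{S(c)}-2\delta$. Therefore $\delta\le\Delta(\rL)$.

Finally, $j$ is convex with gradient $-W$ at $A_F(\omega^*)$, so
\[
J(B)\ge J(B^*)-\delta\ge J(B^*)-\Delta(\rL).
\]
Under the rank condition $\Delta(\rL)=0$, and $B^*$ is conservative by Lemma~\ref{lem:var}, so it is optimal. If $j$ is strictly convex, the first inequality is strict unless $B=B^*$.
\end{proof}

\section{Sharpness of the rank condition}\label{sec:sharp}

The threshold cannot be lowered in general, even for CI and even against linear competitors only.

\begin{thm}\label{thm:sharp}
Consider either of the following cases:
\begin{enumerate}
\item $N\in\{3,4,6,10\}$ and $\rho<4(N-2)$;
\item $N$ is large enough and $\rho=N/500$.
\end{enumerate}
There are data with $P_c^{(2)}=0$ and all $P_i^{(1)}\succ0$ such that, for both the trace and the log-determinant, $\norm{S(c)}_1\ge\rho\norm{S(c)}$ for all $c$ with $\sum_ic_i=0$, and a conservative linear fusion has a strictly smaller cost than every CI bound.
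\end{thm}

Both cases rely on the same construction. A \emph{common zero} of symmetric matrices $S_i$ is a vector $x\ne0$ with $x\T S_ix=0$ for all $i$.

\begin{lem}\label{lem:counter}
Let $S_1,\dots,S_{N-1}$ be traceless symmetric matrices. Let $Q$ be a symmetric matrix with $\tr Q<0$ and $x\T Qx>0$ at each of their common zeros. Set $S_N=-\sum_{i<N}S_i$, take $\varepsilon>0$ such that all $I+\varepsilon S_i\succ0$, and let
\[
P_i^{(1)}=(I+\varepsilon S_i)^{-1},\qquad P_c^{(2)}=0.
\]
For the trace and the log-determinant, $B^*=W=I$ and $T_i=I+\varepsilon S_i$. For small $\eta>0$, the matrix $I+\eta Q$ is the bound of a conservative linear fusion, and its trace and determinant are smaller than those of $I$.
\end{lem}
\begin{proof} See Appendix~\ref{app:counter}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In Lemma~\ref{lem:counter}, $S(c)$ is a linear combination of $S_1,\dots,S_{N-1}$ whenever $\sum_ic_i=0$. So it suffices to find $S_i$ and $Q$ as in the lemma such that every nonzero combination of the $S_i$ has effective rank at least $\rho$.

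\emph{Case 1.} Let $k=N-2\in\{1,2,4,8\}$. Identify $\R^k$ with the real numbers, the complex numbers, the quaternions or the octonions. The Hopf map
\[
h(a,b)=\bigl(\norm a^2-\norm b^2,\ 2ab\bigr)
\]
is a quadratic map from $\R^{2k}$ to $\R^{k+1}$ with $\norm{h(x)}=\norm x^2$. For a unit vector $(\gamma_0,\gamma)\in\R\times\R^k$, the form $(\gamma_0,\gamma)\T h$ has matrix
\begin{equation}\label{eq:block}
\begin{bmatrix}\gamma_0I&C\\C\T&-\gamma_0I\end{bmatrix},
\end{equation}
where $a\T Cb=\gamma\T(ab)$. Multiplication by a unit element is orthogonal, so $C\T C=\norm\gamma^2I$. Hence \eqref{eq:block} has the eigenvalues $1$ and $-1$, each $k$ times.

Take $d=4k$, write $x=(x_1,x_2)$ with $x_1,x_2\in\R^{2k}$, and let $0\le\sigma<\sigma'<1$. Let $S_1,\dots,S_{k+1}$ be the matrices of the coordinates of $h(x_1)+\sigma h(x_2)$. They are traceless, and each nonzero combination has effective rank $2k(1+\sigma)$. A common zero satisfies $\norm{x_1}^2=\sigma\norm{x_2}^2$. Thus $Q=\diag(-I,\sigma'I)$ is positive at the common zeros and has negative trace. It remains to take $\sigma$ close to $1$.

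\emph{Case 2.} Let $n=\lfloor(N-1)/2\rfloor$, so that $2n-1\le N-2\le2n$. Let $C_1,\dots,C_{N-2}$ be $n\times n$ matrices with independent standard Gaussian entries. On $\R^n\times\R^n$, consider the $N-1$ traceless forms $\norm a^2-\norm b^2$ and $2a\T C_ib$.

A pair of unit vectors $(a,b)$ has $2n-2$ degrees of freedom. The equations $a\T C_ib=0$ impose $N-2>2n-2$ independent linear conditions on the matrices. So, almost surely, there is no common zero, and $Q=-I$ can be used.

Write $C(\gamma)=\sum_i\gamma_iC_i$. With probability tending to $1$, for all $\gamma$,
\begin{equation}\label{eq:gauss}
\norm{C(\gamma)}\le10\sqrt n\,\norm\gamma,\qquad\norm{C(\gamma)}_F\ge\tfrac n2\norm\gamma .
\end{equation}
For the first bound, the maximum of $a\T C(\gamma)b$ over the three unit spheres is at most twice its maximum over $\frac16$-nets. These nets can be chosen with at most $13^{4n}$ triples in total, and each triple gives a value above $5\sqrt n$ with probability at most $e^{-25n/2}$. The union bound concludes, as $4\ln13<25/2$. For the second bound, the smallest singular value of an $n^2\times(N-2)$ standard Gaussian matrix is at least $n-\sqrt{N-2}-t$ with probability at least $1-e^{-t^2/2}$ \cite[Theorem~II.13]{ds}.

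A nonzero combination $S$ of the forms has the shape \eqref{eq:block} with $C=C(\gamma)$. By \eqref{eq:gauss},
\[
\frac{\norm S_1}{\norm S}\ge\frac{\norm S_F^2}{\norm S^2}
=\frac{2(n\gamma_0^2+\norm{C}_F^2)}{\gamma_0^2+\norm{C}^2}\ge\frac n{200},
\]
which is at least $N/500$ for large $N$.
\end{proof}

For $k=1$, the first matrix of Case~1 is the matrix $D$ of Section~\ref{ssec:ex}. Let $M$ be the second. Lemma~\ref{lem:counter} with $S_1=M+D$ and $S_2=M-D$ then proves the claim made there for $\sigma<1$. The obstruction in Case~1 is that one block outweighs the rest. It is modeled on Wootters' formula for the concurrence of a quantum state \cite{wootters}, which compares the largest singular value with the sum of the others.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} locates the cause of the suboptimality of ESCI. A better fusion can exist only if every subspace $\rL$ contains a direction in which the sensitivity has effective rank below $4(N-2)$. For three estimators, this must be the case in \emph{every} direction. A node that has optimized its three weights can run the test of Corollary~\ref{cor:three} in $O(d^3)$ operations, when the closed form of Lemma~\ref{lem:sens} applies. If the test succeeds, no search over gains or nonlinear rules can lower the cost.

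The result has three limitations. First, an effective rank is at most $d$. Unless $S$ vanishes on $\rL$, the rank condition therefore requires $d\ge4(N-2)$, so it concerns states that are large compared with the number of estimators. Outside this range, Theorem~\ref{thm:main} only bounds the loss by $\Delta(\rL)$, which is at most $2(N-2)\max_{i\ge1}\norm{T_i}$.

Second, the condition is sufficient but not necessary. Suppose that $T_0,\dots,T_N$ are diagonal. Then $\xi\T T_i\xi=\tr T_i$ for every $\xi\in\{-1,1\}^d$. Averaging \eqref{eq:max} over these vectors gives $\delta\le0$ in the proof of Theorem~\ref{thm:main}, so ESCI is optimal whatever the ranks are.

Third, for $N\ge3$ the cost must be regular, and the test depends on the cost through $W$.

\section{Conclusion}\label{sec:concl}

For regular costs, the optimality of ESCI extends from two estimators to any number, and from linear to arbitrary conservative rules, whenever its sensitivity to the weights has effective rank at least $4(N-2)$ on an $(N-2)$-dimensional space of directions. The threshold is exact for $N=3,4,6,10$ and has the right order of growth. Its exact value for the other $N\ge5$ is not determined here. Neither is the optimal fusion when the condition fails.

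\appendix

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

We have $\sum_{i\ge0}L_iL_i\T=\bar P\succ0$, so the constraint in \eqref{eq:var} is feasible. For $\omega\in\interior\rK^N$, $B_c(\omega)=L_0L_0\T+\sum_{i\ge1}\omega_i^{-1}L_iL_i\T$, and \eqref{eq:var} is the usual weighted least-norm formula.

For any $\omega\in\rK^N$, the right-hand side of \eqref{eq:var} is a partial minimum of a positive semi-definite quadratic form. It is therefore attained, and it is a quadratic form in $x$. Use it to define $A_F(\omega)$. As a minimum of affine functions of $\omega$, it is concave and upper semi-continuous. For $0<\varepsilon<1$, every $\omega'\in\rK^N$ close to $\omega$ satisfies $\omega'\ge(1-\varepsilon)\omega$ entrywise, so $A_F(\omega')\succeq(1-\varepsilon)A_F(\omega)$. Hence $A_F$ is continuous.

If the minimum is zero, then $u_0=0$, and $u_i=0$ for an index $i$ with $\omega_i>0$. The $i$th block of the constraint then gives $x=0$. Thus $A_F(\omega)\succ0$.

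Since $\bar P\in\rA$, the ESCI gains satisfy $K\bar PK\T\preceq B_F(\omega)$, so they are bounded on $\interior\rK^N$. At a boundary point $\omega$, any limit $K$ of these gains satisfies $KH=I$ and $KPK\T\preceq B_F(\omega)$ for all $P\in\rA$. \qed

\section{Proof of Lemma~\ref{lem:sens}}\label{app:sens}

Write $A^*=A_F(\omega^*)$. For $\omega\in\rK^N$ and $s\in[0,1]$, the concavity of $A_F$ and the monotonicity of $j$ give
\[
j\bigl((1-s)A^*+sA_F(\omega)\bigr)\ge j\bigl(A_F((1-s)\omega^*+s\omega)\bigr)\ge j(A^*).
\]
Differentiating at $s=0$ shows that $\omega^*$ maximizes $\tr(WA_F(\omega))$.

Let $\phi(U,\omega)=\norm{U_0}_F^2+\sum_{i\ge1}\omega_i\norm{U_i}_F^2$, for $U$ satisfying the constraint of \eqref{eq:U}. By \eqref{eq:var}, applied to each column, $\min_U\phi(U,\omega)=\tr(WA_F(\omega))$. The objective of \eqref{eq:U} is $\max_\omega\phi(U,\omega)$. It is coercive, so it has a minimizer. The function $\phi$ is continuous, convex in $U$ and affine in $\omega$, and $\rK^N$ is compact. The minimax theorem \cite{sion} gives \eqref{eq:dual}. It follows that every solution of \eqref{eq:U} minimizes $\phi(\cdot,\omega^*)$.

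Let $\Pi=\diag(P_1^{(1)},\dots,P_N^{(1)})$. If $\omega^*\in\interior\rK^N$, then $\phi(\cdot,\omega^*)$ is strictly convex, and $\Pi+P_c^{(2)}\Lambda=B_c(\omega^*)\Lambda$ is invertible. If $\Pi\succ0$, then $U_0$ determines the other $U_i$, and $\phi(\cdot,\omega^*)$ is strictly convex in $U_0$. In this case $\Pi+P_c^{(2)}\Lambda=(I+P_c^{(2)}\Lambda\Pi^{-1})\Pi$ is invertible too, because $P_c^{(2)}$ and $\Lambda\Pi^{-1}$ are positive semi-definite.

In both cases the minimizer is unique. Set $Z=\Lambda YW^{1/2}$, $U_0=L_0\T Z$ and $U_i=(P_i^{(1)})^{1/2}Y_iW^{1/2}$. This point is feasible and satisfies $\omega_i^*U_i=L_i\T Z$. These are the Lagrange conditions with multiplier $Z$, so it is the minimizer. \qed

\section{Proof of Lemma~\ref{lem:vol}}\label{app:vol}

Let $P\in\rA$ be positive definite. Average the inequality of Definition~\ref{def:cons} over a state $x\sim\mathcal N(0,s^2I)$ independent of the error. The conditional mean has the smallest mean square error matrix, so $B\succeq(s^{-2}I+H\T P^{-1}H)^{-1}$. As $\bar P\in\rA$, this shows that $B\succ0$. Letting $s\to\infty$ gives
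\begin{equation}\label{eq:bayes}
B^{-1}\preceq H\T P^{-1}H.
\end{equation}

Now take $a>\max_{i\ge1}\norm{u_i}$, set $z=a^{-1}\sum_{i\ge1}L_iu_i$, and define
\[
P=L_0L_0\T+zz\T+\sum_{i\ge1}L_i\bigl(I-a^{-2}u_iu_i\T\bigr)L_i\T .
\]
The last two terms are positive semi-definite, and their sum has the diagonal blocks $P_i^{(1)}$. So $P\in\rA$. Since $Hx=L_0u_0+az$, the Cauchy--Schwarz inequality gives
\[
(Hx)(Hx)\T\preceq(\norm{u_0}^2+a^2)\,P.
\]
For $0<\eta<1$, the matrix $P_\eta=(1-\eta)P+\eta\bar P$ is admissible and positive definite, and $P_\eta\succeq(1-\eta)P$. By \eqref{eq:bayes},
\[
x\T B^{-1}x\le(Hx)\T P_\eta^{-1}Hx\le\frac{\norm{u_0}^2+a^2}{1-\eta}.
\]
Let $\eta\to0$ and $a\to\max_{i\ge1}\norm{u_i}$. \qed

\section{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

We have $S-G'_+=-G'_--G\preceq G_-$, and $G_-$ has rank at most $k$. So $S-G'_+$ has at most $k$ positive eigenvalues. Each is at most $\norm S$, because $S-G'_+\preceq S$. The function $X\mapsto\tr X_+=\max_{0\preceq Z\preceq I}\tr(ZX)$ is subadditive. Hence
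\[
\tr S_+\le\tr G'_++k\norm S=\tr G'+\tr G'_-+k\norm S .
\]
The hypotheses on $G'$ give $\tr G'_-\le k\norm S$. Therefore
\[
\norm S_1=2\tr S_+-\tr G'+\tr G\le4k\norm S+\tr G'+\tr G,
\]
as claimed. \qed

\section{Proof of Lemma~\ref{lem:counter}}\label{app:counter}

The matrix $A_F(\omega)=I+\varepsilon\sum_i\omega_iS_i$ has trace $d$. So $\tr B_F(\omega)\ge d$ and $\det B_F(\omega)\ge1$, with equality if and only if $B_F(\omega)=I$. The uniform weights achieve equality. Thus $B^*=W=I$ for both costs, and $T_i=I+\varepsilon S_i$.

Use the gain with blocks $K_i=T_i/N$, which satisfies $KH=I$. The standard deviation of a sum is at most the sum of the standard deviations. Hence, for $P\in\rA$,
\[
x\T KPK\T x\le g(x),\qquad g(x)=\Bigl(\frac1N\sum_{i=1}^N\sqrt{x\T T_ix}\Bigr)^2 .
\]
By the Cauchy--Schwarz inequality, $g(x)\le\norm x^2$, with equality only if all the $x\T S_ix$ are equal. These numbers sum to zero, so equality at $x\ne0$ forces $x$ to be a common zero.

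The compact set of unit vectors with $x\T Qx\le0$ contains no common zero, so $g\le1-\beta$ on it for some $\beta>0$. If $0<\eta\norm Q\le\beta$, then $g(x)\le x\T(I+\eta Q)x$ on this set. The same inequality holds where $x\T Qx>0$, because $g(x)\le\norm x^2$. Thus $I+\eta Q$ is conservative. Its trace is less than $d$, and so its determinant is less than $1$. \qed

\end{document}
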